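# When Does Data Utility Learning Beat Monte Carlo? An $n^{5/4}$ Threshold for Convex Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Data utility learning tries to make data valuation cheaper by learning how a model's performance depends on its training subset. Its existing guarantees depend on the error of the learned predictor, which they leave unbounded. We bound both the cost and the benefit of this learning step for *convex learners*, which minimize a strongly convex regularizer plus a sum of convex Lipschitz losses and are scored by a Lipschitz metric. Our bounds are worst-case over this class, count black-box retrainings, and need no assumption on smoothness, dimension or data distribution. We normalize the convexity and Lipschitz constants to one.

On $n$ data points, predicting the utility with mean squared error $\varepsilon n$, for a small constant $\varepsilon$, takes $\Theta(n)$ retrainings for uniformly random subsets. It takes $\Theta(n^{5/4})$ for subsets weighted as in the Shapley value. For budgets $n\le m\le n^2$, the Monte Carlo squared error $n^2/m$ for the Shapley value can be improved by an unbounded factor if and only if $m/n^{5/4}\to\infty$. Above this threshold, an unbiased estimator running in expected polynomial time gains a factor of order $(m/n^{5/4})^{1/3}$. No nonadaptive linear estimator gains more than a constant factor for $m\le cn^2$.

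## 1 Introduction

The Shapley value (SV) divides the performance of a model among its training points. Estimating it is expensive, because every utility sample costs one retraining. Wang, Yang and Jia (2021) proposed *data utility learning*: fit a predictor to the utility samples and use it to improve the estimate. In their experiments, a small neural network substantially improved SV estimates for support vector machines and logistic regression. Their bounds, however, take the error of the predictor as given. Two questions therefore remain. How many retrainings does it take to learn the utility of a learning algorithm? And once those retrainings are counted, does learning beat sampling?

We answer both questions, in the minimax sense, for convex learners with Lipschitz metrics. We first prove that, at any fixed sampling rate, every such utility is close to a function of a few sums of per-point features. We then show that suitable features can be learned by black-box retraining and reused over a range of sampling rates of width about $n^{-1/4}$. The SV involves all sampling rates, so learning its features costs about $n^{5/4}$ retrainings. This is the true threshold. Below it, no algorithm improves on the worst-case Monte Carlo rate by more than a constant factor. Above it, learning gives a polynomial improvement that nonadaptive linear estimators cannot match.

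## 2 Background and Related Work

We identify a subset $S$ of $N=\{1,\dots,n\}$ with its indicator $x\in\{0,1\}^n$. For a set function $f$, let $\Delta_i f(S)=f(S\cup\{i\})-f(S\setminus\{i\})$, and let $\Delta f\in\mathbb R^n$ collect these marginal contributions. Under $\mu_p$, each point is included independently with probability $p$. The SV of a utility $v$ is (Owen, 1972)

$$\phi(v)=\int_0^1 \mathbb E_{\mu_p}[\Delta v]\,dp. \tag{1}$$

For a distribution $\nu$ on $[0,1]$, write $\mu_\nu=\int\mu_p\,d\nu(p)$. Uniform $\nu$ gives the *Shapley distribution*, under which $|S|$ is uniform on $\{0,\dots,n\}$. Vector norms are Euclidean. The letters $C,c$ denote positive absolute constants, and $n$ is assumed larger than an absolute constant.

**Convex learners.** Let $\mathcal C_n$ be the class of utilities

$$v(S)=U(\theta(S)),\qquad \theta(S)=\arg\min_{\theta\in\mathbb R^d}\Big\{R(\theta)+\sum_{i\in S}\ell_i(\theta)\Big\}. \tag{2}$$

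Here $d$ is arbitrary, the losses $\ell_i$ are convex and 1-Lipschitz, and the metric $U$ is 1-Lipschitz. The regularizer $R$ is closed, proper and 1-strongly convex, and may take the value $+\infty$ to encode constraints. Uniform stability gives $|\Delta_i v|\le1$ (Bousquet and Elisseeff, 2002).

If the three constants are instead $L$, $L'$ and $\lambda$, then $v/\beta\in\mathcal C_n$ for $\beta=LL'/\lambda$. The class thus covers ridge-regularized logistic regression and linear or kernel support vector machines on bounded features, scored by a Lipschitz validation loss.

**The Monte Carlo rate.** A *retraining* is one exact evaluation of $v$, and algorithms have no other access to the learner. The *risk* of an SV estimator is $\sup_{v\in\mathcal C_n}\mathbb E\|\hat\phi-\phi(v)\|^2$. Sampling marginal contributions, as in Castro et al. (2009), gives risk $O(n^2/m)$ with $m$ retrainings.

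An estimator is *linear* if it returns $\sum_{t\le m}w_t\,v(S_t)$, where the sets $S_t$ and vectors $w_t\in\mathbb R^n$ are drawn independently of $v$. Examples are permutation sampling, Leverage SHAP (Musco and Witter, 2025), PolySHAP (Fumagalli et al., 2026), and least-squares fits of the cooperative game abstractions of Yan et al. (2020).

**Related work.** Besides Wang, Yang and Jia (2021), the closest work is that of Witter et al. (2025). They correct a learned surrogate by sampling its residual, which gives an unbiased estimator whose error depends on that residual. Liu et al. (2026) study the efficiency of such estimators. These results apply to general games and do not bound the residual attainable for a learning algorithm. Watson et al. (2023) use stability to allocate samples among coalition sizes, while keeping the Monte Carlo dependence on accuracy.

Linear predictors of retraining outcomes were studied by Ilyas et al. (2022) and Saunshi et al. (2022). Guarantees based on Taylor expansion (Giordano et al., 2019; Rubinstein and Hopkins, 2025; Mao and Liu, 2026) require derivatives of the learner. Mao and Liu use the summed objective (2) and the same uniformly weighted reference models as our proofs. To our knowledge, the bounds below are the first on utility learning for general nonsmooth convex learners.

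Several of our techniques have precedents:

- Finding relevant directions from gradients underlies active subspaces (Constantine et al., 2014), gradient complexity (Eldan, 2018), and query learning of multi-index models (Diakonikolas et al., 2024).
- Learning a subspace before sampling the remainder is the strategy of Hutch++ (Meyer et al., 2021).
- Adding a small multiple of the metric to the training objective appears in Scellier and Bengio (2017).
- Lemma 5 is a discrete form of the inequality of Brascamp and Lieb (1976), proved by the method of Boudou et al. (2006). See Chen and Wang (2026) and S. Wang (2026) for closely related inequalities.

## 3 Data Valuation via Learned Data Features

Fix an integer $k\ge1$ and put $\tau=\sqrt{n/k}$ throughout. A feature matrix $B\in\mathbb R^{n\times k}$ summarizes a subset by the noisy *sketch*

$$\zeta=B^\top x+\tau\xi,\qquad \xi\sim\mathcal N(0,I_k).$$

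The aim is to find $B$ such that $\zeta$ determines $v(x)$ up to an error of order $\tau$.

**Learning the features.** Partition $[0,1]$ into $\lceil kn^{1/4}\rceil$ intervals, called *windows*, on each of which $\sqrt p$ varies by at most $1/(kn^{1/4})$. Put $\rho_p=1-1/(kp(1-p))$ if $kp(1-p)>1$, and $\rho_p=0$ otherwise. A *noisy copy* of $x$ keeps each coordinate independently with probability $\rho_p$, and otherwise redraws it from Bernoulli$(p)$.

> **Algorithm 1: Feature learning.** The input is a distribution $\nu$ supported in one window.
>
> 1. Draw $p\sim\nu$, then $x\sim\mu_p$, then $k$ independent noisy copies $x^{(1)},\dots,x^{(k)}$ of $x$.
> 2. Compute $b=\frac{\rho_p}{k}\sum_{j=1}^k\Delta v(x^{(j)})\in[-1,1]^n$.
> 3. Repeat independently $k$ times and return $B=[b_1,\dots,b_k]$.

Algorithm 1 uses at most $(n+1)k^2$ nonadaptive retrainings. Running it on every window uses at most $4k^3n^{5/4}$.

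**Using the features.** A lookup table on $B^\top x$ gives a utility predictor. For valuation no table is needed, because we can instead compare two subsets that have the same sketch. The posterior of $x$ given $\zeta$ is

$$\omega(x)\propto\mu_p(x)\exp\big(-\|\zeta-B^\top x\|^2/(2\tau^2)\big).$$

Write $x^i$ for $x$ with coordinate $i$ flipped. The *flip chain* of $\omega$ is the continuous-time chain that moves from $x$ to $x^i$ at rate $\kappa_i(x)=\sqrt{\omega(x^i)/\omega(x)}$. Simulating it requires no retraining.

> **Algorithm 2: SV estimation.** The input is a budget $m$ for which $k=\lfloor(m/(8n^{5/4}))^{1/3}\rfloor\ge16$.
>
> 1. Put $\delta=k^{-1/2}$. Let $\nu$ have density $1/(Z\sqrt{p(1-p)})$ on $[\delta,1-\delta]$, where $Z\le\pi$ is the normalizer. For each window of positive mass, run Algorithm 1 on $\nu$ conditioned on that window.
> 2. Draw $p\sim\nu$ and independent $x,x^\circ\sim\mu_p$. Form the sketch $\zeta$ of $x$ using the matrix of the window containing $p$.
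> 3. Run the flip chain from $x$ for time $\log n$ to get $x'$. Make $n$ further independent runs of the same length from $x'$, and let $\bar x$ be the mean of their endpoints. Set
> $$Y=\frac{Z}{\sqrt{p(1-p)}}\Big[(v(x)-v(x'))(x-p\mathbf 1)+(v(x')-v(x^\circ))(\bar x-p\mathbf 1)\Big].$$
> 4. Draw $q$ uniformly from $[0,\delta]\cup[1-\delta,1]$, then $y\sim\mu_q$ and a uniform $i\in N$. Set $Y'=2\delta n\,\Delta_iv(y)\,\mathbf e_i$.
> 5. Return the mean of $Y+Y'$ over $\lfloor m/10\rfloor$ independent repetitions of steps 2–4.

## 4 Theoretical Analysis

Under $\mu_p$, a utility in $\mathcal C_n$ has variance at most $np(1-p)$, and additive games attain this bound. Our first result reduces the unexplained variance to $O(n/k)$ using $k$ features.

**Theorem 1 (Structure).** *Let $v\in\mathcal C_n$, $0<p<1$ and $1\le k\le n^{1/3}$. There are vectors $a_1,\dots,a_n\in\mathbb R^k$ of norm at most 1 and a function $\Psi:\mathbb R^k\to\mathbb R$ such that*

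$$\mathbb E_{S\sim\mu_p,\ \xi}\Big[v(S)-\Psi\Big(\sum_{i\in S}a_i+\tau\xi\Big)\Big]^2\le\frac{Cn}{k}.$$

The $a_i$ are the leading principal coordinates of the loss subgradients at a single reference model. The noise prevents the sum from encoding $S$ in its low-order digits. The theorem supports the use of utility networks with a narrow first layer: the width needed for error $\varepsilon n$ depends on neither $n$ nor $d$.

**Theorem 2 (Utility learning).**

*(a) Let $1\le k\le n^{1/4}$ and let $\nu$ be a known distribution on $[0,1]$. There is a nonadaptive algorithm that uses at most $Ck^3n^{5/4}+(2k)^{Ck}\sqrt n$ retrainings and, for every $v\in\mathcal C_n$, returns $\hat v$ with*

$$\mathbb E\,\mathbb E_{S\sim\mu_\nu}[\hat v(S)-v(S)]^2\le Cn/k.$$

*If $\nu$ is a point mass, then $Ck^2n+(2k)^{Ck}$ retrainings suffice.*

*(b) Consider any randomized adaptive algorithm using $m$ retrainings. Under $\mu_{1/2}$, its worst-case mean squared error over $\mathcal C_n$ is at least $cn$ if $m\le n/4$. Under the Shapley distribution, it is at least $cn\min\{1,n^{5/4}/m\}$ if $n\le m\le cn^{7/4}$.*

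Thus, for each sufficiently small constant $\varepsilon$, error $\varepsilon n$ costs $\Theta(n)$ retrainings under the uniform distribution and $\Theta(n^{5/4})$ under the Shapley distribution. The same exponent decides when learning helps valuation.

**Theorem 3 (Data valuation).**

*(a) For $n\le m\le n^2$, there is an unbiased SV estimator that uses at most $m$ retrainings and an expected polynomial number of real arithmetic operations, and has risk at most*

$$C\,\frac{n^2}{m}\min\Big\{1,\Big(\frac{n^{5/4}}{m}\Big)^{1/3}\Big\}.$$

*(b) For $n\le m\le cn^{7/4}$, every randomized adaptive estimator using $m$ retrainings has risk at least*

$$c\,\frac{n^2}{m}\min\Big\{1,\frac{n^{5/4}}{m}\Big\}.$$

*(c) For $n\le m\le cn^2$, every linear estimator using $m$ retrainings has risk at least $cn^2/m$.*

By (a) and (b), for $n\le m\le n^2$ the optimal risk is $o(n^2/m)$ exactly when $m/n^{5/4}\to\infty$. There is no logarithmic gap in this threshold. By (c), the gain cannot be obtained from a better fixed sampling design or a larger fixed regression basis. The lower bounds allow biased estimators, and for $m\le cn^{5/4}$ they hold already with $d\le2$.

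The intuition for the exponent is as follows. Changing $p$ by $\eta$ can move the model a distance $n\eta$. Convexity limits the total departure of the losses from their linearizations to about $(n\eta)^2$, or $n\eta^2$ per point. Random subsampling moves the model a distance of about $\sqrt n$. A typical loss can therefore acquire a different slope on that scale only if $n\eta^2\gtrsim\sqrt n$. This leaves about $n^{1/4}$ windows, each costing about $n$ retrainings.

Stability alone would not suffice. If one assumes only $|\Delta_iv|\le1$, the Monte Carlo lower bound persists up to $m=cn^{3/2}$ (Appendix F.5).

## 5 Conclusion

The utility of a convex learner can be learned by black-box retraining, and learning it improves worst-case SV estimation precisely beyond $n^{5/4}$ retrainings.

Several questions remain. Above the threshold, the exponents $1/3$ and $1$ in Theorem 3 do not match. The lookup table in Theorem 2 is exponential in $k$, although Algorithm 2 avoids it. Errors are measured against the stability scale $\beta$, so the bounds can be loose on a dataset whose utility fluctuates much less. We do not treat 0–1 accuracy, which is not Lipschitz, or the least core, and we report no experiments.

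## Appendix A. Comparison with Linear Estimators

We prove Theorem 3(c) by a trace–rank argument of the kind used in Alon (2009).

Write $y_i=2x_i-1$ and $\chi_T=\prod_{i\in T}y_i$. For $g\in\{\pm1\}^n$, take $d=1$, $R(\theta)=\theta^2/2$, $\ell_i(\theta)=-g_i\theta$ and $U(\theta)=\frac{\sqrt n}{2}\sin\big((2\theta-\sum_ig_i)/\sqrt n\big)$. The resulting utility in $\mathcal C_n$ is

$$v_g=\frac{\sqrt n}{2}\sin\frac{\langle g,y\rangle}{\sqrt n}=\frac{\sqrt n}{2}\sum_{|T|\text{ odd}}(-1)^{(|T|-1)/2}\cos^{n-|T|}(n^{-1/2})\sin^{|T|}(n^{-1/2})\Big(\prod_{i\in T}g_i\Big)\chi_T .$$

Its coefficients have magnitude at least $c$ when $|T|=1$ and at least $c/n$ when $|T|=3$.

Fix the estimator's sets and weights, and put $E_j=\sum_{|T|=j}\|\hat\phi(\chi_T)-\phi(\chi_T)\|^2$. Averaging over uniform $g$ gives

$$\mathbb E_g\|\hat\phi(v_g)-\phi(v_g)\|^2\ge c\,(E_1+E_3/n^2). \tag{3}$$

Let $n'=\lfloor n/2\rfloor$ and $D=n'^2$. If $E_1>n'$, then (3) is at least $cn^2/m$, because $m\ge n$. So assume $E_1\le n'$.

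Choose disjoint $A,A'\subset N$ of size $n'$. Define a matrix indexed by $A\times A'$ by

$$M_{(i,a),(j,b)}=\hat\phi_i(y_ay_jy_b)=\sum_{t\le m}\big(w_{ti}\,y_a(S_t)\big)\big(y_j(S_t)\,y_b(S_t)\big).$$

It has rank at most $m$. For odd $|T|$, the Shapley axioms give $\phi(\chi_T)=2\cdot\mathbf 1_T/|T|$. The corresponding matrix of true values is therefore $M^*=\frac43I+\frac23I_A\otimes\mathbf 1\mathbf 1^\top$. Moreover,

$$\|M-M^*\|_F^2\le nE_1+2E_3,\qquad|\operatorname{tr}(M-M^*)|\le n'\sqrt{n'E_1}\le D.$$

The matrix $M'=M-M^*+\frac43I$ has rank at most $m+n'\le2m$ and trace at least $D/3$. Hence $\|M'\|_F\ge D/(3\sqrt{2m})$. For $m\le D/128$ it follows that

$$\|M-M^*\|_F\ge\frac{D}{3\sqrt{2m}}-\frac43\sqrt D\ge\frac{D}{6\sqrt{2m}}.$$

So (3) is again at least $cn^2/m$. Averaging over the estimator's randomness completes the proof. ∎

## Appendix B. Structural Results for Convex Learners

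We use three standard facts.

First, suppose $F$ and $F+h$ are closed, proper, and strongly convex with constants $\alpha$ and $\alpha'$, and $h$ is $L$-Lipschitz. Adding the two quadratic growth inequalities gives

$$\|\arg\min F-\arg\min(F+h)\|\le2L/(\alpha+\alpha'). \tag{4}$$

Second, let $f=\sum_jf_j$ be the orthogonal decomposition by degree under $\mu_p$. Let $T_\rho$ average over copies that keep each coordinate with probability $\rho$ and redraw it otherwise. Then

$$p(1-p)\,\mathbb E\|\Delta f\|^2=\sum_jj\,\mathbb Ef_j^2,\qquad T_\rho f=\sum_j\rho^jf_j,\qquad\Delta T_\rho f=\rho\,T_\rho\Delta f. \tag{5}$$

Third, McDiarmid's inequality gives $\mu_p(|v-\mathbb Ev|>t)\le2e^{-2t^2/n}$ for $v\in\mathcal C_n$.

### B.1 Marginal contributions lie near an ellipsoid

For $w\in[0,1]^n$, write $F_w=R+\sum_iw_i\ell_i$. Fix $q\in[0,1]$ and let $\theta^*=\arg\min F_{q\mathbf 1}$. By the subdifferential sum rule, there are $g_i\in\partial\ell_i(\theta^*)$ with $-q\sum_ig_i\in\partial R(\theta^*)$. Let $G$ be the matrix with rows $g_i$. Its rows have norm at most 1, so $\|G\|_F^2\le n$.

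**Lemma 4.** *For each $s\ge1$ there is a set function $f$ with $|f-v|\le s$ and*

$$\Delta f(x)=Gu(x)+e(x),\qquad\|u(x)\|\le2,$$

*such that, for every $p\in(0,1]$,*

$$\mathbb E_{\mu_p}\|e\|^2\le\frac Cs\Big(n+\frac{n^2(p-q)^2+s^2}{p}\Big).$$

*Proof.* **Definition of $f$.** Put $U_s(\theta)=\sup_z\{U(z)-\|z-\theta\|^2/(4s)\}$. This function is 1-Lipschitz and satisfies $U\le U_s\le U+s$. Also, $sU_s+\|\cdot\|^2/4$ is a supremum of affine functions. Thus $F_x+sU_s$ is $\frac12$-strongly convex. Let $\tilde\theta(x)$ be its minimizer, and define

$$f(x)=\frac{\min(F_x+sU_s)-\min F_x}{s},\qquad u(x)=\frac{\tilde\theta(x)-\theta(x)}{s}.$$

By (4), $\|u\|\le2$. Evaluating at $\theta(x)$ gives $f\le v+s$. At distance $r$ from $\theta(x)$, we have $F_x-\min F_x+sU_s\ge r^2/2+sv(x)-sr$. Hence $f\ge v-s/2$.

**Marginal contributions of $f$.** By (4), flipping one coordinate moves $\theta$ by at most 1 and $\tilde\theta$ by at most 2. When $\ell_i$ is added to an objective, the increase in the minimum lies between the values of $\ell_i$ at the new and old minimizers. Therefore

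$$\Big|\Delta_if(x)-\frac{\ell_i(\tilde\theta(x))-\ell_i(\theta(x))}{s}\Big|\le\frac3s.$$

Let $D_i(\theta)=\ell_i(\theta)-\ell_i(\theta^*)-\langle g_i,\theta-\theta^*\rangle$, which is nonnegative and 2-Lipschitz. The remainder $e_i=\Delta_if-\langle g_i,u\rangle$ satisfies both $|e_i|\le7$ and $|e_i|\le(D_i(\tilde\theta)+D_i(\theta)+3)/s$. Consequently,

$$\|e\|^2\le\frac7s\sum_i\big(D_i(\tilde\theta)+D_i(\theta)+3\big). \tag{6}$$

**Bounding the remainder.** Let $\vartheta(x)$ denote either minimizer. Put $r=\|\vartheta(x)-\theta^*\|$ and $W=\sum_i(x_i-q)g_i$. Optimality of $\vartheta(x)$ and strong convexity of $R$ give

$$sr\ge F_x(\vartheta)-F_x(\theta^*)\ge\langle W,\vartheta-\theta^*\rangle+\frac{r^2}{2}+\sum_ix_iD_i(\vartheta).$$

Maximizing over $r$ yields $\sum_ix_iD_i(\vartheta)\le\|W\|^2+s^2$. Under $\mu_p$ we have $\mathbb E\|W\|^2\le np+n^2(p-q)^2$.

Setting $x_i=1$ changes $D_i(\vartheta(x))$ by at most 4. Hence $\mathbb ED_i(\vartheta)\le4+\mathbb E[x_iD_i(\vartheta)]/p$. Summing over $i$ and substituting in (6) proves the lemma. ∎

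### B.2 Variance given a sketch

**Lemma 5.** *Let $\omega(x)\propto\exp(\langle\gamma,x\rangle-\frac12x^\top\Gamma x)$ on $\{0,1\}^n$. Here $\gamma\in\mathbb R^n$ is arbitrary, and $\Gamma$ is positive semidefinite with all $|\Gamma_{ij}|\le n^{-1/2}$. Then every $f$ satisfies*

$$\operatorname{Var}_\omega f\le\mathbb E_\omega\big[\Delta f^\top(I+\Gamma)^{-1}\Delta f\big].$$

*The flip chain of $\omega$ is reversible, has spectral gap at least 1, and has stationary jump rate at most $n$.*

*Proof.* The quantity $\omega(x)\kappa_i(x)=\sqrt{\omega(x)\omega(x^i)}$ is symmetric in $x$ and $x^i$, and its sum over $x$ is at most 1. This gives reversibility and the bound on the jump rate.

For a function $h$, put $\sigma_i=1-2x_i$ and $z_i=\kappa_i\Delta_ih$. The generator and Dirichlet form of the chain are

$$\mathcal Lh=\sum_i\sigma_iz_i,\qquad-\mathbb E[f\mathcal Lh]=\tfrac12\mathbb E\langle z,\Delta f\rangle.$$

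Fix $i\ne j$ and let $t_{ij}=\Gamma_{ij}\sigma_i\sigma_j/4$. The weight

$$\omega\kappa_i\kappa_je^{-t_{ij}}=\big(\omega(x)\,\omega(x^i)\,\omega(x^j)\,\omega(x^{ij})\big)^{1/4}$$

is constant on each square obtained by flipping $i$ and $j$. Summed over the four corners of that square, $(h(x^i)-h(x))(h(x^j)-h(x))$ equals $(\Delta_i\Delta_jh)^2$. Therefore $\mathbb E[\sigma_i\sigma_jz_iz_je^{-t_{ij}}]\ge0$, and

$$\mathbb E(\mathcal Lh)^2\ge\mathbb E\Big[\|z\|^2+\sum_{i\ne j}\sigma_i\sigma_jz_iz_j(1-e^{-t_{ij}})\Big].$$

We have $|1-e^{-t_{ij}}-t_{ij}|\le t_{ij}^2\le1/(16n)$ and $\Gamma_{ii}\le1$. It follows that

$$\mathbb E(\mathcal Lh)^2\ge\mathbb E\Big[\big(1-\tfrac1{16}-\tfrac14\big)\|z\|^2+\tfrac14z^\top\Gamma z\Big]\ge\tfrac14\mathbb E\,z^\top(I+\Gamma)z. \tag{7}$$

The chain is finite and irreducible, so we can solve $-\mathcal Lh=f-\mathbb Ef$. By Cauchy–Schwarz and (7),

$$\operatorname{Var}f=\tfrac12\mathbb E\langle z,\Delta f\rangle\le\sqrt{\operatorname{Var}f}\,\sqrt{\mathbb E\,\Delta f^\top(I+\Gamma)^{-1}\Delta f}.$$

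This proves the variance bound. Finally, for any $h$, the AM–GM inequality gives

$$\mathbb E\|z\|^2=\sum_{i,x}\frac{\omega(x)+\omega(x^i)}2(\Delta_ih)^2\ge-2\,\mathbb E[h\mathcal Lh].$$

The first inequality in (7) now gives $\mathbb E(\mathcal Lh)^2\ge-\mathbb E[h\mathcal Lh]$. Applying this to eigenfunctions shows that the gap is at least 1. ∎

For a feature matrix $B$, define the norm

$$\|z\|_B^2=z^\top(I+BB^\top/\tau^2)^{-1}z=\min_{\alpha}\big\{\|z-B\alpha\|^2+\tau^2\|\alpha\|^2\big\}.$$

For $0<p<1$, the posterior given the sketch has the form in Lemma 5, with $\Gamma=BB^\top/\tau^2$. If every row of $B$ has squared norm at most $\tau^2/\sqrt n$, averaging the lemma over $\zeta$ gives

$$\mathbb E\operatorname{Var}(f\mid\zeta)\le\mathbb E_{\mu_p}\|\Delta f\|_B^2. \tag{8}$$

### B.3 Algorithm 1 learns a good sketch

**Lemma 6.** *Let $v\in\mathcal C_n$ and $1\le k\le n^{1/4}$. Let $\nu$ be supported in one window, and let $B$ be the output of Algorithm 1. For fresh $p\sim\nu$ and $x\sim\mu_p$,*

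$$\mathbb E\operatorname{Var}(v(x)\mid B,p,\zeta)\le C\tau^2.$$

*Proof.* **Step 1: each feature vector is near the ellipsoid.** Fix $q$ in the window and apply Lemma 4 with $s=\sqrt n/k$. Suppose $\rho=\rho_p>0$, so that $p>1/k$. The window condition gives $|p-q|\le3\sqrt p/(kn^{1/4})$. Since $k^2\le\sqrt n$,

$$\mathbb E_{\mu_p}\|e\|^2\le\frac{Ck}{\sqrt n}\Big(n+\frac{n^{3/2}}{k^2}\Big)\le C\tau^2.$$

Given $p$ and $x$, the vector $b$ has mean $\Delta T_\rho v(x)$ and total variance at most $n/k=\tau^2$. Its mean decomposes as

$$\Delta T_\rho v=G(\rho T_\rho u)+\rho T_\rho e+\Delta T_\rho(v-f).$$

By (5) and $j\rho^{2j}\le1/(1-\rho)$, the last term has mean squared norm at most

$$\frac{s^2}{p(1-p)(1-\rho)}=ks^2=\tau^2.$$

If $\rho_p=0$, then $b=0$. So in all cases we can write

$$b_t=Gu_t+e_t,\qquad\|u_t\|\le2,\qquad\mathbb E\|e_t\|^2\le C\tau^2. \tag{9}$$

**Step 2: $k$ feature vectors nearly span a fresh one.** Draw one more independent vector $b_{k+1}$, and put $\tilde b_t=(b_t,\tau\mathbf e_t)\in\mathbb R^{n}\times\mathbb R^{k+1}$. Let $d_t$ be the distance from $\tilde b_t$ to the span of its predecessors. Then

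$$d_t^2=\tau^2+\|b_t\|^2_{[b_1,\dots,b_{t-1}]}.$$

The $b_t$ are i.i.d., and adding columns can only decrease this norm. So $\mathbb Ed_t^2$ is nonincreasing in $t$.

Let $o_t\in\mathbb R^n$ consist of the first $n$ coordinates of the $t$-th orthonormal Gram–Schmidt vector of the $\tilde b_t$. By (9), $d_t\le2\|G^\top o_t\|+\|e_t\|+\tau$. Bessel's inequality, applied to each column of $G$ padded with zeros, gives $\sum_t\|G^\top o_t\|^2\le\|G\|_F^2\le n$. Therefore

$$\mathbb E\|b_{k+1}\|_B^2\le\frac1{k+1}\sum_{t=1}^{k+1}\mathbb Ed_t^2\le\frac{Cn}{k+1}+C\tau^2\le C\tau^2.$$

**Step 3: the variance.** Jensen's inequality now gives $\mathbb E\|\Delta T_{\rho_p}v(x)\|_B^2\le C\tau^2$. The rows of $B$ have squared norm at most $k\le\tau^2/\sqrt n$, so (8) bounds the expected conditional variance of $T_{\rho_p}v$ by $C\tau^2$. For $p\in\{0,1\}$ that variance is zero. Finally, (5) and $(1-\rho^j)^2\le j(1-\rho)$ give

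$$\mathbb E_{\mu_p}(v-T_{\rho_p}v)^2\le(1-\rho_p)\,p(1-p)\,n\le\tau^2.\qquad∎$$

## Appendix C. Proof of Theorem 1

If $p\le1/k$, then $\operatorname{Var}v\le np\le\tau^2$, and a constant $\Psi$ suffices.

Otherwise, apply Lemma 4 with $q=p$ and $s=\tau$. Since $k\le n^{1/3}$, we have $\tau^3\ge n$. Hence $\mathbb E\|e\|^2\le Cn/\tau\le C\tau^2$.

Let the columns of $V$ be the top $k$ right singular vectors of $G$, padded with zero columns if $d<k$. Take $B=GV$, and let $a_i$ be its rows. Then $\|a_i\|\le1$ and $\|G-BV^\top\|_{\mathrm{op}}^2\le n/k$. Choosing $\alpha=V^\top u$ in the definition of $\|\cdot\|_B$ gives $\mathbb E\|\Delta f\|_B^2\le C\tau^2$.

Since $1\le\tau^2/\sqrt n$, inequality (8) applies. Take $\Psi(\zeta)=\mathbb E[f\mid\zeta]$ and use $|f-v|\le\tau$. ∎

## Appendix D. Proof of Theorem 2(a)

**From sketches to cells.** Fix $p$ and a matrix $B$ with entries in $[-1,1]$. Partition $\mathbb R^k$ into cubes of side $\tau/\sqrt k$, called cells. Let $z(x)$ be the center of the cell containing $B^\top x$. We claim that

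$$\mathbb E\operatorname{Var}(v\mid z(x))\le4\,\mathbb E\operatorname{Var}(v\mid\zeta). \tag{10}$$

Put $\Psi(\zeta)=\mathbb E[v\mid\zeta]$ and $A(x)=\mathbb E_\xi[v(x)-\Psi(B^\top x+\tau\xi)]^2$. By Markov's inequality, $\Psi(B^\top x+\tau\xi)$ is within $2\sqrt{A(x)}$ of $v(x)$ with probability at least $3/4$.

Since $\|z(x)-B^\top x\|\le\tau/2$, recentering the Gaussian at $z(x)$ changes its law by less than $1/5$ in total variation. Every median of $\Psi(z(x)+\tau\xi)$ is therefore within $2\sqrt{A(x)}$ of $v(x)$. The smallest median depends only on the cell, which proves (10).

**The lookup table.** Each coordinate of $B^\top x$ has variance at most $n/4$. By Chebyshev's inequality, all coordinates are within $k^2\sqrt n$ of their means, except with probability at most $1/k^2$. This box meets at most $M=(2k^3+2)^k$ cells.

Retrain on $k^2M$ independent subsets from $\mu_p$, and on one further independent subset $x^\circ$. Let $\hat v_p(x)$ be the utility of the first of the $k^2M$ samples that lies in the cell of $x$. If there is none, let $\hat v_p(x)=v(x^\circ)$.

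A fresh $x$ falls in an empty cell with probability at most $2/k^2$, because $t(1-t)^T\le1/T$ for $t\in[0,1]$. McDiarmid's inequality gives $\mathbb E(v(x)-v(x^\circ))^4\le Cn^2$. By Cauchy–Schwarz, empty cells contribute at most $Cn/k$ to the mean squared error.

In a nonempty cell, $x$ and the first sample are independent draws from the law conditioned on that cell. With (10), this gives

$$\mathbb E(\hat v_p-v)^2\le8\,\mathbb E\operatorname{Var}(v\mid\zeta)+C\tau^2. \tag{11}$$

Together with Lemma 6, this proves the claim for a point mass.

**General $\nu$.** Round $p\sim\nu$ down to a multiple $p'$ of $\tau/n$. There are at most $\sqrt{nk}+1$ such values. Run Algorithm 1 once for each window that $p'$ visits with positive probability, using the conditional law of $p'$. Then build one table for each possible value of $p'$. All queries are nonadaptive, and their number is as stated.

Couple $S\sim\mu_p$ with $S'\sim\mu_{p'}$ by deleting each element of $S$ independently with probability $1-p'/p$. Given $p$, the count $|S\setminus S'|$ is binomial with mean at most $\tau$. Hence $\mathbb E(v(S)-v(S'))^2\le2\tau^2$.

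Define $\hat v(S)=\mathbb E[\hat v_{p'}(S')\mid S]$, where the tables are held fixed. This requires no further retraining. Jensen's inequality, (11) and Lemma 6 give mean squared error at most $C\tau^2$. ∎

## Appendix E. Proof of Theorem 3(a)

Let $k=\lfloor(m/(8n^{5/4}))^{1/3}\rfloor$. Since $m\le n^2$, we have $k\le n^{1/4}$.

If $k<16$, average $\lfloor m/2\rfloor$ copies of $n\Delta_iv(x)\mathbf e_i$, with $i$ uniform and $x$ drawn from the Shapley distribution. This is unbiased and has risk at most $Cn^2/m$, as required.

If $k\ge16$, use Algorithm 2.

**Cost.** Step 1 uses at most $m/2$ retrainings, and each repetition of steps 2–4 uses five. Given $B$, $p$ and $\zeta$, both $x$ and $x'$ have law $\omega$. By Lemma 5, each run of the chain therefore makes at most $n\log n$ jumps in expectation.

**Unbiasedness.** Condition on $B$ and $p$, and let $Q$ be the transition operator of the flip chain at time $\log n$. Given $\zeta$ and $x'$, the vector $\bar x$ has mean $(Q\,\mathrm{id})(x')$. By reversibility, so does $x$. The two terms containing $v(x')$ thus cancel in expectation.

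The term containing $v(x^\circ)$ has mean zero, because $x^\circ$ is independent of $\bar x$ and $\mathbb E\bar x=p\mathbf 1$. The bracket in $Y$ therefore has mean

$$\mathbb E[v(x)(x-p\mathbf 1)]=p(1-p)\,\mathbb E_{\mu_p}\Delta v.$$

Given the features, $Y$ is thus unbiased for the part of (1) over $[\delta,1-\delta]$, and $Y'$ is unbiased for the rest.

**Variance.** We have $\mathbb E\|Y'\|^2\le4n^2/k$. We bound the two terms of $Y$ separately, using $p(1-p)\ge1/(2\sqrt k)$.

For the first term, a Chernoff bound gives $\|x-p\mathbf 1\|^2\le2np(1-p)$, except with probability at most $\exp(-n^{7/8}/6)$. Also $|v(x)-v(x')|\le n$ always. The second moment of this term is therefore at most

$$Cn\,\mathbb E(v(x)-v(x'))^2+C\le Cn\,\mathbb E\operatorname{Var}(v\mid B,p,\zeta)+C\le Cn^2/k,$$

where the last step is Lemma 6.

For the second term, fix $B$ and $p$. The spectral gap and the averaging over $n$ runs give

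$$\mathbb E\|\bar x-p\mathbf 1\|^2\le\mathbb E\|\mathbb E[x\mid\zeta]-p\mathbf 1\|^2+ne^{-2\log n}+1.$$

The sketch carries little information about $x$. Indeed,

$$\mathbb E\|\mathbb E[x\mid\zeta]-p\mathbf 1\|^2\le\frac12\sum_iI(x_i;\zeta)\le\frac12I(x;\zeta)\le\frac{\mathbb E\|B^\top(x-p\mathbf 1)\|^2}{4\tau^2}\le\frac{k^2}{16}.$$

The first step is Pinsker's inequality, and the second uses independence of the $x_i$. The third bounds the mutual information by the mean relative entropy of $\zeta$ given $x$ with respect to $\mathcal N(pB^\top\mathbf 1,\tau^2I)$.

By McDiarmid's inequality, $(v(x')-v(x^\circ))^2\le Cn\log n$ except with probability $n^{-3}$. The second term therefore has second moment at most $Ck^{5/2}n\log n$. This is at most $Cn^2/k$, since $k\le n^{1/4}$.

Given the features, the repetitions are independent and unbiased. The risk is thus at most $Cn^2/(km)$, which is the stated bound. ∎

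## Appendix F. Proof of Theorems 2(b) and 3(b)

We construct a convex learner whose utility reads a different unknown vector in each range of coalition sizes. Notation introduced here is local to this appendix. Assume $n\le m\le c_0n^{7/4}$, for a sufficiently small constant $c_0$.

### F.1 The learner

Set

$$P=\min\Big\{\Big\lceil\frac{16m}n\Big\rceil,\Big\lfloor\frac{n^{1/4}}{110}\Big\rfloor\Big\},\quad r=\Big\lceil\frac{16m}{nP}\Big\rceil,\quad K=Pr,\quad a=\frac1{2\sqrt r},\quad b=80a\sqrt n.$$

Then

$$16m/n\le K\le33m/n,\qquad r\le C\max\{1,m/n^{5/4}\}. \tag{12}$$

Let $w=n/(8P)$. For $1\le J\le P$, put $t_J=Jw$ and

$$H_J(t)=\frac{(t-n/2)^2-(t-t_J)^2}{2n}.$$

This function is affine with slope $-\alpha_J$, where $\alpha_J=\frac12-t_J/n\in[\frac38,\frac12)$.

A *block* is a pair $j=(J,l)$ with $1\le l\le r$, so there are $K$ blocks. Each block has a vector $g^j\in[-a,a]^n$. The model parameter is $\theta=(\theta_0,\dots,\theta_r)$. Let $R(\theta)=\|\theta\|^2/2$ if $|\theta_l|\le b$ for all $l\ge1$, and $R(\theta)=+\infty$ otherwise. The losses are

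$$\ell_i(\theta)=\max_{1\le J\le P}\Big\{H_J(\theta_0)-\sum_{l=1}^rg_i^{(J,l)}\theta_l\Big\}.$$

They are convex, and they are 1-Lipschitz because $\alpha_J^2+ra^2\le1$.

On the strip $|\theta_0-t_J|\le w/4$, every $J'\ne J$ satisfies

$$H_J(\theta_0)-H_{J'}(\theta_0)\ge\frac{w^2}{4n}=\frac n{256P^2}>40\sqrt n=2rab.$$

So piece $J$ attains the maximum, for every $i$, at all feasible points of this strip. This is the step that limits $P$ to order $n^{1/4}$.

Split $(t_J-w/4,t_J+w/4)$ into $r$ equal open intervals $E_{(J,l)}$. Let $h_j(t)$ be the distance from $t$ to the complement of $E_j$. With $\operatorname{clip}(z;h)=\max\{-h,\min\{z,h\}\}$, define

$$U(\theta)=\sum_{j=(J,l)}\operatorname{clip}(\theta_l;h_j(\theta_0)).$$

Each term is 1-Lipschitz, and different terms are nonzero on disjoint open strips. Hence $U$ is 1-Lipschitz and $v\in\mathcal C_n$.

Let $I_j$ be the set of integers $s$ with $\alpha_Js\in E_j$. These sets are disjoint, because $\alpha_J$ decreases in $J$. They lie in $[1,5n/12]$ and satisfy $|I_j|\ge n/(16K)$. We claim that

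$$v(x)=\begin{cases}\operatorname{clip}\big(\langle g^j,x\rangle;\ \min\{b,h_j(\alpha_J|S|)\}\big)&\text{if }|S|\in I_j,\\0&\text{if }|S|\text{ lies in no }I_j.\end{cases} \tag{13}$$

To see this, replace every loss by its piece $J$. The resulting objective is a lower bound on $F_x$ and agrees with $F_x$ on strip $J$. Its minimizer has $\theta_0=\alpha_J|S|$ and $\theta_l=\operatorname{clip}(\langle g^{(J,l)},x\rangle;b)$. If $|S|\in I_j$, this point lies in strip $J$ and so minimizes $F_x$. Conversely, if the first coordinate of $\theta(S)$ lies in $E_j$, then $\theta(S)$ is a local, hence global, minimizer of the replaced objective, so $|S|\in I_j$. This proves (13).

Call $s\in I_j$ *interior* if $h_j(\alpha_Js)\ge b$. At most $6b+2$ sizes in $I_j$ are not interior. They form a fraction at most $C\sqrt{KP/n}\le C\sqrt{c_0}$ of $I_j$. Choose $c_0$ so that this fraction is at most $1/6400$.

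### F.2 Most blocks remain unknown

Draw all $g_i^j$ independently with density $a^{-1}\cos^2(\pi t/(2a))$ on $[-a,a]$. Extended by zero, this density is continuously differentiable, and its Fisher information is $\pi^2/a^2$. It suffices to bound the average error of a deterministic algorithm under this prior.

We give the algorithm $\langle g^j,\mathbf 1\rangle$ for every $j$, and answer each query with $|S|\in I_j$ by revealing $\langle g^j,x\rangle$. By (13), this can only help. Let $\mathcal T$ be the transcript, and let $m_j$ be the number of queries in block $j$. Write

$$\operatorname{mmse}(X)=\mathbb E\|X-\mathbb E[X\mid\mathcal T]\|^2.$$

Its square root is a seminorm bounded by the $L^2$ norm.

Each query is determined by the earlier answers. By induction, the $g^j$ are independent given $\mathcal T$, and each has the prior density restricted to an affine subspace of dimension $n_j\ge n-1-m_j$.

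Let $\sigma^j$ be minus the gradient of the log prior density at $g^j$. Integration by parts on that subspace gives

$$\mathbb E\big[\langle g^j-\mathbb E[g^j\mid\mathcal T],\ \sigma^j\rangle\ \big|\ \mathcal T\big]=n_j.$$

By Cauchy–Schwarz, $(\mathbb En_j)^2\le\operatorname{mmse}(g^j)\cdot n\pi^2/a^2$. This is the van Trees argument (Gill and Levit, 1995).

Call $j$ *good* if $\mathbb Em_j\le n/4$. At most $4m/n\le K/4$ blocks are not good. Every good block has $\mathbb En_j\ge n/2$, and hence

$$\operatorname{mmse}(g^j)\ge a^2n/40. \tag{14}$$

### F.3 Proof of Theorem 3(b)

Put $v_j(S)=v(S)\,\mathbb 1[|S|\in I_j]$. This game depends only on $g^j$, so conditional independence gives

$$\operatorname{mmse}(\phi(v))=\sum_j\operatorname{mmse}(\phi(v_j)).$$

The pairwise formula for the SV (Jia et al., 2019) gives, for $i\ne i'$,

$$\phi_i(v_j)-\phi_{i'}(v_j)=\lambda_j\,\mathbb E_{s,S}\big[v(S\cup\{i\})-v(S\cup\{i'\})\big],\qquad\lambda_j=\frac{|I_j|}{n-1}\ge\frac1{16K}.$$

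Here $s$ is uniform in $I_j$, and $S$ is a uniform $(s-1)$-subset of $N\setminus\{i,i'\}$.

The difference inside the expectation lies between $0$ and $g_i^j-g_{i'}^j$. It equals $g_i^j-g_{i'}^j$ if $s$ is interior and $|\sum_{t\in S}g_t^j|\le b-a$. By Chebyshev's inequality under the prior, one of these conditions fails with probability at most $5/6400$.

Let $\Pi$ be the projection orthogonal to $\mathbf 1$, so that $\|\Pi z\|^2=\frac1n\sum_{i<i'}(z_i-z_{i'})^2$. By Jensen's inequality,

$$\mathbb E\|\Pi\phi(v_j)-\lambda_j\Pi g^j\|^2\le\frac n2\cdot4a^2\lambda_j^2\cdot\frac5{6400}\le\frac{\lambda_j^2a^2n}{160}.$$

Since $\langle g^j,\mathbf 1\rangle$ is known, $\operatorname{mmse}(\Pi g^j)=\operatorname{mmse}(g^j)$. The triangle inequality and (14) give $\operatorname{mmse}(\phi(v_j))\ge\lambda_j^2a^2n/160$ for every good block. Summing over good blocks and using (12),

$$\operatorname{mmse}(\phi(v))\ge\frac{cn}{rK}\ge c\,\frac{n^2}m\min\Big\{1,\frac{n^{5/4}}m\Big\}.\qquad∎$$

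### F.4 Proof of Theorem 2(b)

At least $K/4$ good blocks have $J\ge P/2$. Their interior sizes lie in $[3n/32,5n/12]$, and together these sizes have probability at least $c$ under the Shapley distribution.

Fix such a size $s\in I_j$, and let $x$ be uniform among subsets of size $s$. For $z\perp\mathbf 1$,

$$\mathbb E_x\langle z,x\rangle^2=\frac{s(n-s)}{n(n-1)}\|z\|^2\ge\frac{\|z\|^2}{12}.$$

With (14), this gives $\mathbb E_x\operatorname{mmse}(\langle g^j,x\rangle)\ge a^2n/480$. The effect of clipping is smaller:

$$\mathbb E\big(v(x)-\langle g^j,x\rangle\big)^2\le\frac{\mathbb E\langle g^j,x\rangle^4}{b^2}\le\frac{3a^2n}{6400}\le\frac{a^2n}{1920}.$$

By the triangle inequality, $\mathbb E_x\operatorname{mmse}(v(x))\ge a^2n/1920$. Averaging over sizes gives error at least $cn/r$, and (12) completes the proof for the Shapley distribution.

For $\mu_{1/2}$, use the single additive game $v(x)=\langle g,x\rangle\in\mathcal C_n$, with the same prior and $a=1$. If $m\le n/4$, the argument for (14) gives $\operatorname{mmse}(g)\ge n/40$. Since $\mathbb E_{\mu_{1/2}}\langle z,x\rangle^2\ge\|z\|^2/4$, the prediction error is at least $n/160$. ∎

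### F.5 Stability without convexity

Define a game directly by (13), with $r=1$ and $P=K=\lceil16m/n\rceil$. Its marginal contributions have magnitude at most 1, although it need not lie in $\mathcal C_n$. The fraction of non-interior sizes is at most $CK/\sqrt n$, which is at most $1/6400$ when $m\le cn^{3/2}$. Sections F.2 and F.3 then apply unchanged. Hence, over all games with $|\Delta_iv|\le1$, every SV estimator has worst-case squared error at least $cn^2/m$ for $n\le m\le cn^{3/2}$.
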